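\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of the Suboptimality Bound for Offline Goal-Conditioned Reinforcement Learning with Single-Policy Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In offline goal-conditioned reinforcement learning (GCRL), an agent must learn to reach many goals from a fixed dataset. \citet{zhu2023} bound the suboptimality of an algorithm for this problem, VP-learning, by $O(N^{-1/12})$ from $N$ samples. Their proof uses duality, uniform concentration, semi-strong convexity and an analysis of weighted maximum likelihood. In this paper, we prove their theorem by differentiating one quadratic function of one real variable. The proof covers deterministic and stochastic dynamics on general state spaces, holds for every dataset, and improves the bound by a factor of the concentrability coefficient $C_\alpha^*$. It is short because the hypotheses are stronger than they appear: at regularization level $\alpha$, they force \emph{every} policy to be $\alpha C_\alpha^*$-optimal. As a separate result for deterministic dynamics, we relax the hypothesis responsible for this and give a one-page proof of an $\tilde O(N^{-1/10})$ rate for the same algorithm.
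\end{abstract}

\section{Introduction}
\label{sec:intro}

Offline GCRL asks for a single policy that reaches whichever goal it is given, trained only on previously logged transitions. The GoFAR algorithm of \citet{ma2022} approaches this task through a $\chi^2$-regularized linear program. It fits a value function, converts that function into importance weights, and imitates the reweighted data. Neither fitting step is a minimax problem.

\citet{zhu2023} study a variant called VP-learning, in which the regularization level $\alpha$ decreases with the sample size $N$. Their main result (Theorem~2 there, with Theorem~3 for stochastic dynamics) bounds its suboptimality by $O(N^{-1/12})$. It assumes single-policy concentrability, realizability, and a positive lower bound on the action probabilities in the policy class. The proof follows the estimation error through each step of the algorithm, and the two cases together take nine lemmas, three propositions and an intermediate theorem. This suggests a question:
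\begin{quote}
\emph{How much of this analysis does the theorem need?}
\end{quote}

We show that the first-order optimality condition of the regularized program is enough. The assumptions say that the regularized optimal policy plays every action with positive probability. Its occupancy measure can therefore be perturbed in both directions, and the derivative of the objective must vanish. As a result, all policies have the same return for the modified reward $r-\alpha w$, where $w$ is the density of that occupancy measure with respect to the data. Concentrability says that $0\le w\le C_\alpha^*$, so the true returns of any two policies differ by at most $\alpha C_\alpha^*$. The bound to be proved is of order $\alpha (C_\alpha^*)^2$, which is at least as large. The complete argument is Appendix~\ref{app:main}, and it uses no lemma or proposition of \citet{zhu2023}.

This proves the theorem as stated. It also shows that the statement does not distinguish VP-learning from any other algorithm. We therefore add a guarantee that does (Section~\ref{sec:relaxed}). That addition plays no part in the proof of the main theorem.

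\subsection{Related Work}

\paragraph{Offline RL through regularized linear programs.}
The program we study underlies OptiDICE \citep{lee2021} and GoFAR \citep{ma2022}. \citet{zhan2022} gave finite-sample guarantees for a minimax algorithm based on it, under realizability and single-policy concentrability. The closest work is \citet{zhu2023}, to whom the setting, the assumptions and the main theorem are due. We know of no earlier proof of that theorem other than theirs.

\paragraph{Indifference and sparsity in regularized RL.}
Our key identity is a form of complementary slackness, or of the indifference principle for mixed equilibria. That a regularized optimal policy is indifferent among the actions it plays, once the reward is suitably perturbed, appears in \citet{ortega2014} for one-step problems and in \citet{brekelmans2022} for Markov decision processes. It is also known that quadratic regularizers assign probability zero to sufficiently bad actions \citep{lee2018,li2019}. Our contribution is to observe that this principle alone implies the theorem of \citet{zhu2023}, and to derive it in their setting without Lagrange multipliers.

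\paragraph{Maximum likelihood policy learning.}
The additional result in Section~\ref{sec:relaxed} keeps the two-step plan of \citet{zhu2023} and uses the scalar form of their semi-strong convexity inequality. It passes from log-loss to return by comparing distributions of trajectories, as is done in imitation learning (e.g., \citealp{foster2024}).

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notations.}
The symbols $\lesssim$ and $\asymp$ hide absolute constants, $\tilde O$ hides logarithmic factors, and $u_+=\max\{u,0\}$. For measures $d\ll\mu$, we write $d/\mu$ for the density. All functions and policies are measurable.

\paragraph{Goal-conditioned Markov decision process.}
The state space $\cS$ and the goal space $\cG$ may be infinite, the action space $\cA$ is finite, and the discount factor is $\gamma\in[0,1)$. We treat the goal as a coordinate of the state that never changes, and write $x=(s,g)$. The initial pair has law $\nu=\rho\otimes p$, where $\rho$ and $p$ are the initial state and goal distributions. The transition kernel is $P(\cdot\mid x,a)$ and the reward is $r(x)\in[0,1]$.

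A policy $\pi$, possibly time-dependent, has occupancy measure and return
\[
d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi\big((x_t,a_t)\in\cdot\,\big),
\qquad J(\pi)=\E_{d^\pi}[r],
\]
and $\pi^*$ maximizes $J$. Shifting $t$ by one shows that $d=d^\pi$ satisfies the Bellman flow constraint
\begin{equation}
\label{eq:flow}
d(B\times\cA)=(1-\gamma)\nu(B)+\gamma\,\E_{(x,a)\sim d}[P(B\mid x,a)]
\quad\text{for all measurable }B\subseteq\cS\times\cG .
\end{equation}
Conversely, a probability measure $d$ satisfying \eqref{eq:flow} is the occupancy measure of its conditional law $\pi_d(a\mid x)$. Indeed, the $x$-marginals of $d$ and $d^{\pi_d}$ are fixed points of the same $\gamma$-contraction in total variation. Both facts are standard \citep{puterman1994}.

\paragraph{Offline data and function approximation.}
The dataset $\cD$ consists of $N$ independent transitions $(x_i,a_i,r_i,x_i')$ with $(x_i,a_i)\sim\mu$, where $\mu$ is the occupancy measure of a behavior policy. A second dataset $\cD_0$ consists of $N_0$ independent draws from $\nu$. Averages over them are denoted by $\hE$ and $\hE_0$. The learner has a finite class $\cV$ of functions $\cS\times\cG\to[0,V_{\max}]$, a finite class $\Pi$ of stationary policies and, for stochastic dynamics, a finite class $\cP$ of transition kernels.

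\section{Algorithms}
\label{sec:alg}

We recall VP-learning and the five assumptions of \citet{zhu2023}, keeping their numbering. For $\alpha>0$, the algorithm targets the program
\begin{equation}
\label{eq:program}
\max_d\ F(d):=\E_d[r]-\frac{\alpha}{2}\,\E_\mu\big[(d/\mu-1)^2\big]
\quad\text{over probability measures $d\ll\mu$ satisfying \eqref{eq:flow}.}
\end{equation}
Let $d_\alpha^*$ be its solution. It is the occupancy measure of the regularized optimal policy $\pi_\alpha^*=\pi_{d_\alpha^*}$.

\begin{assumption}[Single-policy concentrability]
\label{as:conc}
The density $w=d_\alpha^*/\mu$ satisfies $w\le C_\alpha^*$.
\end{assumption}

We fix a version of $w$ that takes values in $[0,C_\alpha^*]$ everywhere. Note that $C_\alpha^*\ge\E_\mu[w]=1$.

\subsection{$V$-Learning}

For a function $V$ of $x$, put
\[
A_V(x,a)=r(x)+\gamma\,\E_{x'\sim P(\cdot\mid x,a)}[V(x')]-V(x),
\qquad w_V=(1+A_V/\alpha)_+ .
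\]
The first step computes
\begin{equation}
\label{eq:vlearn}
\hat V\in\arg\min_{V\in\cV}\hat L(V),
\qquad \hat L(V)=(1-\gamma)\hE_0[V]+\frac{\alpha}{2}\,\hE[w_V^2].
\end{equation}
This is the objective of \citet{zhu2023} divided by $\alpha$. Under deterministic dynamics, $A_V(x_i,a_i)=r_i+\gamma V(x_i')-V(x_i)$ is observed. Under stochastic dynamics, both steps of the algorithm compute $A_V$ with a maximum likelihood estimate $\hat P\in\cP$ in place of $P$. Let $V_\alpha^*$ minimize $(1-\gamma)\E_\nu[V]+\frac\alpha2\E_\mu[w_V^2]$, formed with the true kernel, over $V\ge0$.

\begin{assumption}[Value realizability]
\label{as:value}
$V_\alpha^*\in\cV$.
\end{assumption}

\begin{assumption}[Model realizability, for stochastic dynamics only]
\label{as:model}
$P\in\cP$.
\end{assumption}

\subsection{Policy Learning}

The second step outputs
\begin{equation}
\label{eq:plearn}
\hat\pi\in\arg\max_{\pi\in\Pi}\ \hE\big[w_{\hat V}(x,a)\log\pi(a\mid x)\big].
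\end{equation}

\begin{assumption}[Policy realizability]
\label{as:policy}
$\pi_\alpha^*\in\Pi$.
\end{assumption}

\begin{assumption}[Lower bound on action probabilities]
\label{as:floor}
There is $\tau>0$ such that $\pi(a\mid x)\ge\tau$ for all $\pi\in\Pi$ and all $(x,a)$.
\end{assumption}

\section{Theoretical Guarantees}
\label{sec:theory}

Section~\ref{sec:program} states the one lemma we need, and Section~\ref{sec:main} deduces the main theorem from it. Section~\ref{sec:relaxed} treats a weaker form of Assumption~\ref{as:policy}.

\subsection{Analysis of the Regularized Program}
\label{sec:program}

\begin{lemma}[Indifference]
\label{lem:indiff}
Suppose that Assumption~\ref{as:conc} holds and that $\pi_\alpha^*(a\mid x)\ge\tau>0$ for all $(x,a)$. Then $\E_{d^\pi}[r-\alpha w]$ has the same value for every policy $\pi$. Consequently,
\[
J(\pi^*)-J(\pi)\le\alpha C_\alpha^*\qquad\text{for every policy }\pi .
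\]
\end{lemma}

\begin{proof}[Proof sketch]
Follow $\pi$ for $T$ steps and $\pi_\alpha^*$ afterwards. The resulting occupancy measure $d_T$ is at most $\tau^{-T}d_\alpha^*$, so the line through $d_\alpha^*$ and $d_T$ is feasible for a short distance on both sides of $d_\alpha^*$. Set the derivative of $F$ along this line to zero and let $T\to\infty$.
\end{proof}

The details are in Appendix~\ref{app:lemma}.

\subsection{Main Theorem: Rate of Suboptimality}
\label{sec:main}

\begin{theorem}[Theorems 2 and 3 of \citealp{zhu2023}, strengthened]
\label{thm:main}
Let $\delta\in(0,1)$. Put $\Lambda=\log(|\cV||\Pi|/\delta)$ for deterministic dynamics and $\Lambda=\log(|\cV||\cP||\Pi|/\delta)$ for stochastic dynamics. Suppose that Assumptions~\ref{as:conc}, \ref{as:policy} and~\ref{as:floor} hold with
\[
\alpha\asymp\left(\frac{V_{\max}^3\log(1/\tau)\,\Lambda}{\tau^2(C_\alpha^*)^3N^{1/4}}\right)^{1/3}.
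\]
Then, for every realization of the data, the output $\hat\pi$ of VP-learning satisfies
\begin{equation}
\label{eq:main}
J(\pi^*)-J(\hat\pi)
\lesssim\left(\frac{V_{\max}^3\log(1/\tau)\,\Lambda}{\tau^2N^{1/4}}\right)^{1/3}
\le\left(\frac{V_{\max}^3(C_\alpha^*)^3\log(1/\tau)\,\Lambda}{\tau^2N^{1/4}}\right)^{1/3}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:theorem}, substitutes this $\alpha$ into Lemma~\ref{lem:indiff}. The original theorems assert the rightmost bound in \eqref{eq:main}, for the same algorithm and the same $\alpha$, with probability at least $1-\delta$. They also require $N_0=N$, Assumption~\ref{as:value} and, for stochastic dynamics, Assumption~\ref{as:model}. Theorem~\ref{thm:main} therefore contains both.

The proof also limits how the rate can be read. If two policies have returns that differ by $\Delta>0$, then Assumptions~\ref{as:conc}, \ref{as:policy} and~\ref{as:floor} can hold together only when $\alpha C_\alpha^*\ge\Delta$. In such an environment the bound cannot tend to zero while the assumptions remain true. Letting $\tau$ decrease with $N$ does not help, since the conclusion of Lemma~\ref{lem:indiff} does not involve $\tau$.

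\begin{remark}[The regularization bias]
\label{rem:bias}
The original proof uses the bound $J(\pi^*)-J(\pi_\alpha^*)\lesssim\alpha(C_\alpha^*)^2$, stated under Assumption~\ref{as:conc} alone \citep[Proposition~3.1]{zhu2023}. Its derivation reverses the sign of the regularizer, and some further hypothesis is needed. Take one goal, $\cS=\cA=\{0,1\}$, $s_0=0$, $s_{t+1}=a_t$ and $r(s)=s$, and let the behavior policy always play $0$. The only feasible point of \eqref{eq:program} is $\mu$. Hence $C_\alpha^*=1$ is admissible, while $J(\pi^*)-J(\pi_\alpha^*)=\gamma$ for every $\alpha$. Lemma~\ref{lem:indiff} shows that the bound does hold under the hypotheses of the main theorem.
\end{remark}

\subsection{Relaxing Policy Realizability}
\label{sec:relaxed}

\citet[Remark~1]{zhu2023} motivate Assumption~\ref{as:floor} by mixing policies with the uniform policy. A class built in this way contains a smoothed copy of $\pi_\alpha^*$, but it need not contain $\pi_\alpha^*$ itself. Then $\pi_\alpha^*$ may discard bad actions, Lemma~\ref{lem:indiff} no longer applies, and the data matter. This case also has a short analysis.

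\begin{theorem}[Rate under approximate policy realizability]
\label{thm:relaxed}
Let the dynamics be deterministic, $N_0=N$, $\alpha>0$ and $\delta\in(0,1)$. Suppose that Assumptions~\ref{as:conc} and~\ref{as:floor} hold, and that
\begin{enumerate}
\item[(a)] $w=w_{V^\circ}$ $\mu$-almost everywhere for some $V^\circ\in\cV$;
\item[(b)] $\pi_\alpha^*\le e^{\eta}\pi^\circ$ for some $\pi^\circ\in\Pi$ and $\eta\ge0$;
\item[(c)] $d^{\pi^*}\ll\mu$.
\end{enumerate}
Put $\epsilon=\sqrt{\log(3|\cV||\Pi|/\delta)/N}$. With probability at least $1-\delta$,
\[
J(\pi^*)-J(\hat\pi)\lesssim\alpha C_\alpha^*
+\left(\frac{\eta+\log(1/\tau)\big(C_\alpha^*\epsilon+\sqrt{C_\alpha^*V_{\max}\epsilon/\alpha}\,\big)}{1-\gamma}\right)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:relaxed}. Condition~(a) is the form in which \citet[Proposition~3.2]{zhu2023} use value realizability, and we assume it directly. Condition~(c) excludes the example in Remark~\ref{rem:bias} and puts no bound on $d^{\pi^*}/\mu$. For $N\ge2$ and $\tau=1/(N|\cA|)$, the mixture $\pi^\circ=(1-1/N)\pi_\alpha^*+\tau$ satisfies the inequality in~(b) with $\eta=2/N$. If $\Pi$ contains this mixture, then $\alpha\asymp N^{-1/10}$ gives the rate $\tilde O(N^{-1/10})$, with $C_\alpha^*$, $V_{\max}$ and $\gamma$ treated as constants.

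\section{Conclusions}

We derived the main theorem of \citet{zhu2023}, for both kinds of dynamics, from one first-order condition. The derivation shows that exact realizability by a policy class with positive action probabilities is a strong requirement under $\chi^2$ regularization, because it makes every policy $\alpha C_\alpha^*$-optimal. Realizing a smoothed policy avoids this effect and still gives a polynomial rate under deterministic dynamics. We have not determined the best rate that VP-learning attains under that weaker hypothesis.

\begin{thebibliography}{10}

\bibitem[Brekelmans et~al.(2022)]{brekelmans2022}
R.~Brekelmans, T.~Genewein, J.~Grau-Moya, G.~Del\'etang, M.~Kunesch, S.~Legg, and P.~Ortega.
Your policy regularizer is secretly an adversary.
\emph{Transactions on Machine Learning Research}, 2022. arXiv:2203.12592.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra.
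Is behavior cloning all you need? Understanding horizon in imitation learning.
In \emph{NeurIPS}, 2024. arXiv:2407.15007.

\bibitem[Lee et~al.(2021)]{lee2021}
J.~Lee, W.~Jeon, B.-J. Lee, J.~Pineau, and K.-E. Kim.
OptiDICE: Offline policy optimization via stationary distribution correction estimation.
In \emph{ICML}, 2021.

\bibitem[Lee et~al.(2018)]{lee2018}
K.~Lee, S.~Choi, and S.~Oh.
Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning.
\emph{IEEE Robotics and Automation Letters}, 2018. arXiv:1709.06293.

\bibitem[Li et~al.(2019)]{li2019}
X.~Li, W.~Yang, and Z.~Zhang.
A regularized approach to sparse optimal policy in reinforcement learning.
arXiv:1903.00725, 2019.

\bibitem[Ma et~al.(2022)]{ma2022}
Y.~J. Ma, J.~Yan, D.~Jayaraman, and O.~Bastani.
How far I'll go: Offline goal-conditioned reinforcement learning via $f$-advantage regression.
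arXiv:2206.03023, 2022.

\bibitem[Ortega and Lee(2014)]{ortega2014}
P.~A. Ortega and D.~D. Lee.
An adversarial interpretation of information-theoretic bounded rationality.
In \emph{AAAI}, 2014. arXiv:1404.5668.

\bibitem[Puterman(1994)]{puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Zhan et~al.(2022)]{zhan2022}
W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee.
Offline reinforcement learning with realizability and single-policy concentrability.
In \emph{COLT}, 2022. arXiv:2202.04634.

\bibitem[Zhu and Zhang(2023)]{zhu2023}
H.~Zhu and A.~Zhang.
Provably efficient offline goal-conditioned reinforcement learning with general function approximation and single-policy concentrability.
In \emph{NeurIPS}, 2023. arXiv:2302.03770.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}
\label{app:main}

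\subsection{Proof of Lemma~\ref{lem:indiff}}
\label{app:lemma}

\begin{proof}
Fix a policy $\pi$ and an integer $T\ge1$. Let $d_T$ be the occupancy measure of the policy that follows $\pi$ at times $t<T$ and $\pi_\alpha^*$ at times $t\ge T$. The likelihood ratio of its trajectories to those of $\pi_\alpha^*$ is a product of $T$ ratios of action probabilities, each at most $1/\tau$. Hence $d_T\le\tau^{-T}d_\alpha^*$. In particular, the density $w_T=d_T/\mu$ exists, is bounded, and satisfies $|w_T-w|\le\tau^{-T}w$.

For $|\lambda|\le\tau^T$, the measure $d_\alpha^*+\lambda(d_T-d_\alpha^*)$ is therefore nonnegative. It has mass one and satisfies \eqref{eq:flow}, since these conditions are affine, so it is feasible for \eqref{eq:program}. Expanding the square and using $\E_\mu[w_T-w]=0$ gives
\[
F\big(d_\alpha^*+\lambda(d_T-d_\alpha^*)\big)
=F(d_\alpha^*)+\lambda\big(\E_{d_T}[r-\alpha w]-\E_{d_\alpha^*}[r-\alpha w]\big)
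-\frac{\alpha\lambda^2}{2}\,\E_\mu\big[(w_T-w)^2\big].
\]
On $[-\tau^T,\tau^T]$, this quadratic is maximized at the interior point $\lambda=0$. Its linear coefficient thus vanishes:
\[
\E_{d_T}[r-\alpha w]=\E_{d_\alpha^*}[r-\alpha w].
\]
The series defining $d_T$ and $d^\pi$ agree in the terms $t<T$, and the remaining terms of each have total mass $\gamma^T$. Since $r-\alpha w$ is bounded, letting $T\to\infty$ gives $\E_{d^\pi}[r-\alpha w]=\E_{d_\alpha^*}[r-\alpha w]$, which is the first claim. Applying it to $\pi^*$ and to $\pi$, and using $0\le w\le C_\alpha^*$, we obtain
\[
J(\pi^*)-J(\pi)=\alpha\big(\E_{d^{\pi^*}}[w]-\E_{d^\pi}[w]\big)\le\alpha C_\alpha^*. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
Assumptions~\ref{as:policy} and~\ref{as:floor} give $\pi_\alpha^*\ge\tau$. Whatever the data are, Lemma~\ref{lem:indiff} applies to $\pi=\hat\pi$ and yields
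\[
J(\pi^*)-J(\hat\pi)\le\alpha C_\alpha^*
\asymp\left(\frac{V_{\max}^3\log(1/\tau)\,\Lambda}{\tau^2N^{1/4}}\right)^{1/3}.
\]
The second inequality in \eqref{eq:main} holds because $C_\alpha^*\ge1$.
\end{proof}

\section{Proof for Approximate Policy Realizability}
\label{app:relaxed}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Write $C=C_\alpha^*$ and $\hat w=w_{\hat V}$. Integrating a bounded function $V$ against \eqref{eq:flow} gives, for every policy $\pi$,
\begin{equation}
\label{eq:telescope}
J(\pi)=(1-\gamma)\E_\nu[V]+\E_{d^\pi}[A_V].
\end{equation}

\emph{Bias.} By~(a), $\mu$-almost everywhere we have $A_{V^\circ}\le\alpha(w-1)$, with equality where $w>0$. So \eqref{eq:telescope} and~(c) give
\begin{equation}
\label{eq:bias}
J(\pi^*)-J(\pi_\alpha^*)=\E_{d^{\pi^*}}[A_{V^\circ}]-\E_{d_\alpha^*}[A_{V^\circ}]
\le\alpha\big(\E_{d^{\pi^*}}[w]-\E_{d_\alpha^*}[w]\big)\le\alpha C .
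\end{equation}

\emph{Concentration.} For $V\in\cV$ and $\pi\in\Pi$, define
\[
Z(V)=(1-\gamma)\hE_0[V-V^\circ]+\hE\big[w\,(A_V-A_{V^\circ})\big],
\qquad \ell_\pi=\log(\pi^\circ/\pi).
\]
Applying \eqref{eq:telescope} to $\pi_\alpha^*$ with $V$ and with $V^\circ$ shows that $Z(V)$ has mean zero. Moreover, $|V-V^\circ|\le V_{\max}$, $|w(A_V-A_{V^\circ})|\le2CV_{\max}$ and $|\ell_\pi|\le\log(1/\tau)$. By Hoeffding's inequality, an average of $N$ independent variables in $[-b,b]$ exceeds its mean by more than $\sqrt2\,b\epsilon$ with probability at most $e^{-N\epsilon^2}$. A union bound over $2|\cV|+|\Pi|$ averages shows that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:event}
-Z(V)\le5CV_{\max}\epsilon
\quad\text{and}\quad
\E_\mu[w\ell_\pi]-\hE[w\ell_\pi]\le2C\epsilon\log(1/\tau)
\qquad\text{for all }V\in\cV,\ \pi\in\Pi .
\end{equation}
Fix data for which \eqref{eq:event} holds and, as is almost surely the case, $w=w_{V^\circ}$ at every sample.

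\emph{$V$-learning.} For real $u$ and $v$,
\[
\tfrac12u_+^2-\tfrac12v_+^2-\tfrac12(u_+-v_+)^2=v_+(u_+-v)\ge v_+(u-v).
\]
Apply this at each sample with $u=1+A_{\hat V}/\alpha$ and $v=1+A_{V^\circ}/\alpha$. By \eqref{eq:vlearn},
\[
0\ge\hat L(\hat V)-\hat L(V^\circ)\ge Z(\hat V)+\frac\alpha2\,\hE\big[(\hat w-w)^2\big].
\]
Now \eqref{eq:event} and the Cauchy--Schwarz inequality give $\hE|\hat w-w|\le\sqrt{10CV_{\max}\epsilon/\alpha}$.

\emph{Policy learning.} By \eqref{eq:plearn}, $\hE[\hat w\ell_{\hat\pi}]\le0$, so $\hE[w\ell_{\hat\pi}]\le\log(1/\tau)\,\hE|\hat w-w|$. Together with~(b) and \eqref{eq:event}, this gives
\begin{equation}
\label{eq:kl}
K:=\E_{d_\alpha^*}\Big[\log\frac{\pi_\alpha^*}{\hat\pi}\Big]
\le\eta+\E_\mu[w\ell_{\hat\pi}]
\le\eta+\log(1/\tau)\Big(2C\epsilon+\sqrt{10CV_{\max}\epsilon/\alpha}\Big).
\end{equation}
Draw an independent time $t$ with probability $(1-\gamma)\gamma^t$, and let $Q^\pi$ be the law of $(t,x_0,a_0,\dots,x_t)$ under $\pi$. The variable $r(x_t)\in[0,1]$ has mean $J(\pi)$ under $Q^\pi$. By the chain rule for relative entropy,
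\[
\mathrm{KL}\big(Q^{\pi_\alpha^*}\,\|\,Q^{\hat\pi}\big)
=\sum_{k\ge0}\gamma^{k+1}\,\E^{\pi_\alpha^*}\Big[\log\frac{\pi_\alpha^*(a_k\mid x_k)}{\hat\pi(a_k\mid x_k)}\Big]
=\frac{\gamma K}{1-\gamma}.
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, then gives $J(\pi_\alpha^*)-J(\hat\pi)\le\sqrt{K/(2(1-\gamma))}$. Substituting \eqref{eq:kl} and adding \eqref{eq:bias} proves the theorem.
\end{proof}

\end{document}
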